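# Sequencing queries in linear storage by sorting and insertion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A read head starts at the left end of a linear storage device and must traverse $n$ given intervals in some order, each from left to right and without interruption. It need not return. A theorem of Kollias, Manolopoulos and Papadimitriou states that an order of least total travel can be found in $O(n\log n)$ time. We give a short, self-contained proof. Counting crossings yields an explicit lower bound, and inserting the intervals one by one into a list attains it. The proof uses no assignment, spanning tree or Euler tour, and the algorithm takes linear time after sorting. We also treat the variant in which intervals may be read in either direction; there we rely on Eppstein's offline minimum spanning tree algorithm.

*Keywords*: Analysis of algorithms, batched queries, stacker crane problem

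## 1. Introduction

Ordering a batch of queries on a tape or disk is one of the few natural traveling salesman problems that can be solved exactly and quickly. Kollias, Manolopoulos and Papadimitriou [6] gave an $O(n\log n)$ bound for it. This note proves that bound by elementary means.

We are given queries $q_1,\dots,q_n$, where $q_i$ is an interval $[L_i,R_i]$ with $1\le L_i<R_i$. The head answers $q_i$ by moving from $L_i$ to $R_i$ without interruption. It starts at location $0$, moves directly from each query to the next, and stops after the last one. Travel that is not spent answering a query is *idle*. The *cost* of an order is the total distance traveled, and the *query sequencing problem* asks for an order of least cost. In the *two-way* problem, each query may be traversed in either direction.

Table 1 shows the example of [6]. The queries have total length $153$. The optimum order $q_2,q_4,q_3,q_1,q_5,q_6$ adds $87$ units of idle travel and leaves the head at $82$.

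**Table 1.** The example of [6]

| | $q_1$ | $q_2$ | $q_3$ | $q_4$ | $q_5$ | $q_6$ |
|---|---|---|---|---|---|---|
| $L_i$ | 12 | 5 | 43 | 20 | 70 | 72 |
| $R_i$ | 90 | 30 | 53 | 40 | 80 | 82 |

The proof in [6] follows the subtour patching method of Gilmore and Gomory [4]: find an optimum assignment, then join its cycles along a minimum spanning tree. Vairaktarakis [7] later simplified the algorithm for the Gilmore–Gomory tour problem. The closest relative of our argument is the solution of the stacker crane problem on a line by Atallah and Kosaraju [1]; see also [2]. It balances the crossings of each segment, connects the resulting components by a minimum spanning tree, and takes an Euler tour. The same three steps are familiar from the olympiad problem [5].

Those methods construct a closed tour or a path with prescribed ends, whereas here the stopping point must be optimized too. This matters. As we read it, the patching in [6] always leaves the query with the rightmost endpoint last. In Table 1, every such order has idle travel at least $113$ (see the end of the example in Section 2). Running a fixed-end algorithm separately for each stopping point repairs this, but loses a factor of $n$.

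From the earlier work we take two ideas: counting crossings, and adding artificial moves where travel is unavoidable. We then use the fact that all queries point the same way. The spanning tree reduces to an explicit rule, "all but the longest," which one sweep evaluates for all stopping points. A single insertion rule replaces the balancing and the Euler tour. We have not seen the resulting formula or the insertion rule elsewhere. The proof of the main result, Theorem 3, uses no outside result other than sorting.

## 2. The algorithm

Call $0$ and the endpoints of the queries *points*; coinciding endpoints give a single point. The intervals between consecutive points are *gaps*, and an interval *covers* the gaps it contains. A gap is *empty* if no query covers it, and *private* to $q_i$ if $q_i$ is the only query that covers it.

For a point $t$, let $F_t$ consist of

- all empty gaps, and
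- for each query, all of its private gaps to the left of $t$ except a longest one (break ties arbitrarily).

Let $f(t)$ be the total length of the gaps in $F_t$, and put
$$W=\sum_{i=1}^n (R_i-L_i),\qquad B(t)=2\bigl(W+f(t)\bigr)-t .$$
We show that the optimum cost is $\min_t B(t)$. Only rightward travel needs to be counted, because a motion from $0$ to $t$ that travels a distance $D$ to the right has total length $2D-t$.

**Lemma 1.** *An order that leaves the head at $t$ costs at least $B(t)$.*

**Proof.** Answering the queries takes rightward travel $W$, so it suffices to find idle rightward travel $f(t)$. The head reaches the last point, so it crosses every empty gap rightwards, and these crossings are idle.

Now let $g$ and $h$ be private gaps of $q_i$ to the left of $t$, with $g$ to the left of $h$. The right end $x$ of $g$ satisfies $L_i<x<R_i$, so it is an endpoint of another query $q_j$. If $q_j$ is answered before $q_i$, the head crosses $g$ rightwards on its way from $0$ to $x$, before $q_i$ begins. Otherwise it crosses $h$ rightwards on its way from $x$ to $t$, after $q_i$ ends. The crossing is idle in either case, as no other query covers $g$ or $h$.

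Hence, among the private gaps of $q_i$ to the left of $t$, at most one escapes an idle rightward crossing. At best that one is the longest. Summing over the queries and adding the empty gaps gives $f(t)$. □

To attain the bound, fix a point $t$ and regard each gap in $F_t$ as a dummy query. Call the real and dummy queries *jobs*, and write $[L(J),R(J)]$ for job $J$. Every gap is covered by some job. Moreover:

$(*)$ *No job is the only job covering each of two different gaps to the left of $t$.*

Indeed, a dummy covers just one gap, and a real query shares all but one of its private gaps to the left of $t$ with dummies.

We build a list of the jobs. Its *finish* is the right end of its last job. The first gap is empty, and its dummy is the only job that starts at $0$. Begin the list with this dummy, and insert the other jobs in nondecreasing order of their left ends, by the following rule.

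> **Insertion rule.** A *host* for $J$ is a job $K$ already in the list with $R(K)\ge L(J)$. Insert $J$ immediately after a host, chosen so that the resulting finish is as large as possible.

A host always exists, because every job covering the gap that ends at $L(J)$ is one. Finally, delete the dummies.

**Lemma 2.** *The resulting order of the queries costs at most $B(t)$.*

**Proof.** Each job in the list, after the first, starts at or to the left of the point where its predecessor ends. Inserting $J$ preserves this property: the predecessor of $J$ is a host, and its successor, if any, was inserted earlier and so starts at or before $L(J)<R(J)$. A head executing the complete list therefore moves right only while answering jobs, for a distance of $W+f(t)$. Its total travel is $2(W+f(t))-e$, where $e$ is the final finish. By the triangle inequality, deleting the dummies does not increase the travel. It remains to show that $e\ge t$.

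Suppose that $e<t$, and let $h$ be the gap that starts at $e$. Among the jobs covering $h$, let $A$ be the one inserted last. Then $L(A)\le e<R(A)$.

Just after $A$ is inserted, the finish exceeds $e$. This is clear if $A$ is the initial dummy. Otherwise, let $Z$ be the last job of the list when $A$ arrives. If $Z$ were not a host for $A$, it would not be a host for any later job either. It would then stay last, giving $e=R(Z)<L(A)$, which is false. So appending $A$ was an option, and the rule makes the finish at least $R(A)$.

Consequently, the insertion of some later job $J$ lowers the finish to at most $e$. This job is appended, so $L(J)<R(J)\le e$. It has only one host, since any host other than the last job would have left the finish unchanged. Let $g$ be the gap that ends at $L(J)$. Every job covering $g$ is a host for $J$. So is every job covering $h$, since by the choice of $A$ it is already in the list. Thus a single job is the only one covering $g$ and the only one covering $h$. These are different gaps to the left of $t$, contradicting $(*)$. □

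An optimum order leaves the head at some point, so by Lemma 1 it costs at least $\min_t B(t)$. By Lemma 2, applying the insertion rule at a point that minimizes $B$ gives an optimum order.

In Table 1, the only empty gap is $[0,5]$. The gap $[5,12]$ is private to $q_2$, and $[40,43]$, $[53,70]$ and $[82,90]$ are private to $q_1$. The best point is $t=82$, with dummies $d=[0,5]$ and $d'=[40,43]$, and $B(82)=2(153+8)-82=153+87$. The rule builds the list $d,q_2,q_4,d',q_3,q_1,q_5,q_6$. By contrast, an order that ends with $q_1$ must cross $[0,5]$, $[40,43]$ and $[53,70]$ idly to reach $q_6$, and so costs at least $2(153+25)-90=153+113$.

For the running time, sort the endpoints once; there are at most $2n$ gaps. A sweep that maintains the number of queries covering the current gap, and the sum of their indices, identifies the empty gaps and the owner of each private gap. The value $f(0)$ is the total length of the empty gaps.

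Now move $t$ from left to right, keeping the length $m_i$ of the longest private gap of $q_i$ passed so far (initially $0$). When $t$ passes a private gap of $q_i$ of length $\ell$, add $\min(\ell,m_i)$ to $f$ and replace $m_i$ by $\max(\ell,m_i)$. Other gaps leave $f$ unchanged. This finds the best $t$, and one more sweep produces its jobs in order of their left ends.

Keep the jobs in a linked list. All hosts other than the last job give the same finish, so the rule need only examine two jobs: the last one, and one with the largest right end among the rest. Each insertion adds exactly one job to "the rest," so both pointers are updated in constant time. We have proved the main result.

**Theorem 3.** *The query sequencing problem has optimum cost $\min_t B(t)$, where $t$ ranges over the points. An optimum order can be found in $O(n\log n)$ time, and in $O(n)$ time if the endpoints are already sorted.*

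The same time bound for the two-way problem is stated in [6], with the details omitted. We include a proof for completeness and claim no simplification for it. It is the balance-and-connect method of [1], combined with the following result of Eppstein [3]. Given a connected weighted graph with $O(n)$ vertices and edges, and a sequence of $O(n)$ edge weight changes known in advance, the weights of all the successive minimum spanning trees can be computed in $O(n\log n)$ total time on a random access machine.

**Theorem 4.** *The two-way problem admits an $O(n\log n)$ time algorithm.*

**Proof.** Fix a point $t$. Call a gap *odd* if the number of queries covering it, plus one if it lies to the left of $t$, is odd. Let $p(t)$ be the total length of the odd gaps. Form a graph on the points, with an edge for each query and an edge for each gap. Queries and odd gaps have weight $0$, and every other gap has weight twice its length. Let $s(t)$ be the weight of a minimum spanning tree.

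A motion from $0$ to $t$ crosses a gap an odd number of times exactly when the gap lies to the left of $t$. If it answers each query once, it therefore crosses every odd gap idly at least once, and every other gap idly either never or at least twice. The queries and the idly crossed gaps connect all the points. Hence the cost is at least $W+p(t)+s(t)$.

Conversely, take one copy of each query and each odd gap, and two copies of each other gap in the tree. This multigraph is connected and has $O(n)$ edges. The number of its edges passing over a gap is odd exactly for the gaps to the left of $t$. So its vertices of odd degree are $0$ and $t$, or none if $t=0$. An Euler trail from $0$ to $t$ gives an order, with directions, of cost at most $W+p(t)+s(t)$.

When $t$ advances to the next point, exactly one gap changes status. A sweep thus gives every $p(t)$, and Eppstein's algorithm gives every $s(t)$. Choose $t$ to minimize their sum, and construct the tree and the trail for that $t$. □

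We leave open whether the two-way problem can also be solved by sorting followed by a few linear sweeps.
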